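\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Spectral Clustering in Linear Time,\\ and Dynamic Spectral Clustering in Constant Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the time needed to find and maintain the clusters of a well-clustered graph. When the number of clusters, the spectral gap and the accuracy are fixed, we show that no logarithmic factor is needed. All clusters, however unequal their sizes, can be recovered in $O(m)$ time, and in $O(n)$ time if the graph is regular. The span of the bottom eigenvectors can also be approximated in $O(m)$ time. Under edge insertions and deletions, clusters of at least polylogarithmic volume can be maintained with $O(1)$ amortised update time and $O(1)$ amortised query time, against an adaptive adversary. The graph has to be well clustered when it is queried, and is arbitrary at all other times.
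\end{abstract}

\section{Introduction}

A graph is well clustered if its vertices can be split into $k$ sets of low conductance, while the eigenvalue $\lambda_{k+1}$ of its normalised Laplacian is large. Spectral clustering recovers these sets from the bottom $k$ eigenvectors \cite{PSZ,MS}. On a graph with $n$ vertices and $m$ edges it takes $m\cdot\poly(\log n)$ time. One logarithm is built into the iterative methods: a random starting vector has correlation about $n^{-1/2}$ with an eigenvector, and one pass over the graph improves this by a constant factor.

For graphs that change over time, Laenen and Sun \cite{LS} showed that an edge insertion can be processed in $O(1)$ amortised time. Their amortised query time is $n/\poly(\log n)$, and they assume that clusters of inverse-polylogarithmic conductance are present once in every $\poly(\log n)$ steps. This raises the question of whether updates and queries can \emph{both} take constant time. Since one can insert all the edges and then query all the vertices, a positive answer requires a static algorithm whose running time is linear.

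We answer both the static and the dynamic question. In the two statements below, $K$, $\lambda$ and $\eps$ are constants. A graph is well clustered if, for some unknown $k\le K$, it has $\lambda_{k+1}\ge\lambda$ and a partition $S_1,\dots,S_k$ into sets whose conductance is below a small constant depending on $K,\lambda,\eps$.

\begin{theorem}[Informal statement of Theorem~\ref{thm:static}]
Given a well-clustered graph of minimum degree $d_{\min}$, one can compute in $O(m/d_{\min})$ time, with probability at least $0.9$, the number $k$ and a partition with $\vol(P_i\triangle S_i)\le\eps\,\vol(S_i)$ for every $i$. The span of the bottom $k$ eigenvectors can be computed to accuracy $\zeta$ in $O(m\log(1/\zeta))$ time.
\end{theorem}

\begin{theorem}[Informal statement of Theorem~\ref{thm:dynamic}]
Let a graph undergo $\poly(n)$ edge insertions, edge deletions and queries, chosen adaptively. Assume that at every query it is well clustered, with clusters of volume at least $\log^{12}n$. Then $k$ and the cluster of any vertex can be reported, with the same accuracy and with high probability, in $O(1)$ expected amortised time per update and per query.
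\end{theorem}

To our knowledge, no $O(n)$-time algorithm was known even for a bounded-degree graph made of two expanders of equal size joined by a small constant fraction of the edges. For regular graphs our running time matches the length of the output. In the dynamic setting, clusters may appear, split, merge or vanish between queries, and a cluster of polylogarithmic volume is reported with the same relative accuracy as a cluster of linear volume. For clusters of arbitrary volume the amortised time is $O(\log^3 n)$. A polylogarithmic lower bound on the volumes is also implicit in \cite{LS}, where the graph is connected and the conductance is inverse polylogarithmic.

The results have three limitations. The dynamic bounds are amortised, so one query may do the work of many earlier updates. The dynamic algorithm relies on the graph being well clustered at every query, and does not check this. Finally, the hidden factors are large polynomials in $K$, $1/\lambda$ and $1/\eps$, and we make no claim about practical performance.

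\subsection{Overview of the Algorithm}

The static algorithm labels denser and denser random samples of the graph. Suppose that we know which members of a sample of density $1/z$ belong to a cluster $S$. We run $z^{2/3}$ random walks of length $O(\log z)$ from each of them. Any other vertex can then be classified by running $z^{2/3}$ walks of its own and counting collisions. This takes $O(z^{0.7})$ time, \emph{whatever the size of the graph}. Hence a sample of density $2/z$ can be labelled in $O(mz^{-0.3})$ time, and these costs form a geometric series as $z$ falls to a constant.

Two difficulties arise. First, when the conductance is constant, a long walk has usually left its cluster. We therefore count collisions with signs, given by a polynomial that approximates the projection onto the bottom eigenvectors. Secondly, there are about $\log m$ rounds, and each one misclassifies a constant fraction of $S$. We show that rounding to $\{0,1\}$ in every round prevents these errors from adding up.

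The dynamic algorithm stores one set for each cluster, and discards it after a number of updates proportional to its volume. We prove that a cluster with no stored set either overlaps the discarded sets substantially, or has received many updates since the previous query. A short diffusion from these places covers all such clusters, and we run the static algorithm on the covered region only.

\subsection{Related Work}

The guarantees of spectral clustering on well-clustered graphs go back to Peng, Sun and Zanetti \cite{PSZ} and were sharpened in \cite{MS}. Our Lemma~\ref{lem:structure} is a form of their structure theorem. Implementations based on the power method \cite{BKG,Mac} use $\Omega(\log n)$ matrix--vector products, and for general symmetric matrices this many are needed to find a top eigenvector \cite{SER}. Sparsification \cite{SZ} gives running time $O(m+n\,\poly(\log n))$, which is linear only for sufficiently dense graphs.

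Our tools come from sublinear algorithms. Counting collisions of random walks is due to Goldreich and Ron \cite{GR}, and was developed into cluster testers and clustering oracles in \cite{CPS,GKLMS,SZPH}. The closest work is by Kapralov, Kochetkova and Wrzos-Kaminska \cite{KKW}. They introduced signed mixtures of walks, given by a polynomial with small coefficients, to estimate inner products in the spectral embedding; see also \cite{Noise}. Section~\ref{sec:sketch} adapts their idea with a more elementary polynomial. The query bounds of \cite{GKLMS,KKW} contain a factor $n^{a}$, with $a>0$ determined by the conductance, at every point of their trade-offs. Labelling all vertices in that way takes superlinear time. The new ingredient here is the sequence of oracles in Section~\ref{sec:expand}, each built from the previous one, whose query time falls to a constant. Random sparsification of the iterates of the power method has been studied in numerical analysis \cite{LW}.

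Among dynamic algorithms, spectral sparsifiers can be maintained in polylogarithmic time \cite{ADKKP}, but they still have to be clustered at query time. Hierarchical decompositions approximate sparse cuts of general graphs with $n^{o(1)}$ loss and update time \cite{GRST,GHKMZ}. From \cite{LS} we take the plan of keeping old clusters intact and working where the graph has changed. Rebuilding a stable solution lazily is a standard technique \cite{GP}, and the truncated diffusion is that of Spielman and Teng \cite{ST}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

Graphs are undirected and unweighted, and isolated vertices are ignored. For $Y\subseteq V$, let $\vol(Y)=\sum_{v\in Y}\deg(v)$, let $\partial(Y)$ be the number of edges leaving $Y$, and let $\Phi(Y)=\partial(Y)/\vol(Y)$. The eigenvalues of the normalised Laplacian are $0=\lambda_1\le\lambda_2\le\cdots$.

For functions on $V$ we use the inner product $\ip fg=\sum_v\deg(v)f(v)g(v)$, and $\|\cdot\|$ is the associated norm or operator norm. Let $e_v=\one_{\{v\}}/\deg(v)$, so that $\ip{e_v}f=f(v)$ and $\|e_v\|^2=1/\deg(v)\le1$. The lazy walk matrix $W=(I+D_G^{-1}A_G)/2$, where $D_G$ and $A_G$ are the degree and adjacency matrices, is self-adjoint with eigenvalues $1-\lambda_i/2\in[0,1]$.

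The graph is stored in adjacency arrays. Arithmetic operations and random choices take unit time. A \emph{random vertex} of $Y$ is drawn with probability proportional to its degree; the alias method does this in $O(1)$ time after $O(|Y|)$ preprocessing.

\subsection{Spectral Clustering}

All our algorithms are given $K\in\mathbb N$, $\lambda\in(0,1]$ and $\eps\in(0,1/2]$. We set
\[
\gamma=c\,\eps/K^2,
\]
where $c>0$ is a sufficiently small absolute constant. All other constants, including those in $O(\cdot)$, are absolute and are fixed before $c$.

\begin{definition}
A graph is \emph{well clustered} if, for some $k\le K$, it has $\lambda_{k+1}\ge\lambda$ and a partition $S_1,\dots,S_k$ with $\Phi(S_i)\le\gamma\lambda$ for all $i$. For each such graph we fix one such partition, and call its parts the \emph{clusters}.
\end{definition}

In terms of the parameter $\Upsilon(k)=\lambda_{k+1}/\rho(k)$ of \cite{PSZ,LS}, where $\rho(k)$ is the $k$-way expansion, this holds with $\lambda=\lambda_{k+1}\le 1$ whenever $\Upsilon(k)\ge K^2/(c\eps)$.

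Let $\Pi$ be the orthogonal projection onto the top $k$ eigenvectors of $W$, and $\Pi_0$ the orthogonal projection onto the functions that are constant on each cluster. The \emph{spectral embedding} is $F(v)=\Pi e_v$. The \emph{centre} of a cluster $S$ is $\mu_S=\one_S/\vol(S)$. The centres are orthogonal, and $\|\mu_S\|^2=1/\vol(S)$. We write $\mu(v)=\Pi_0e_v$ for the centre of the cluster containing $v$.

\begin{lemma}\label{lem:structure}
In a well-clustered graph:
\begin{enumerate}
\item[(a)] $\lambda_k\le2\gamma\lambda$ and $\|\Pi-\Pi_0\|^2\le2\gamma$.
\item[(b)] $\sum_v\deg(v)\|F(v)\|^2=k$ and $\sum_v\deg(v)\|F(v)-\mu(v)\|^2\le2k\gamma$.
\item[(c)] For every $Y\subseteq V$ there is a union $U$ of clusters with $\vol(Y\triangle U)\le4\partial(Y)/\lambda+8\gamma\,\vol(Y)$.
\end{enumerate}
\end{lemma}

We recover the clusters one at a time, in the following form.

\begin{definition}
A pair $(X,s)$ is a \emph{copy} of the cluster $S$ if $s/3\le\vol(S)\le6s$ and $\vol(X\triangle S)\le\eps s/(100K)$.
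\end{definition}

\begin{lemma}\label{lem:label}
Let $(X_i,s_i)$ be a copy of $S_i$ for $1\le i\le k$, ordered so that $s_1\le\dots\le s_k$. Give $v$ the least label $i$ with $v\in X_i$, and the label $k$ if there is none. The resulting partition satisfies
\begin{equation}\label{eq:goal}
\vol(P_i\triangle S_i)\le\eps\,\vol(S_i)\quad\text{and}\quad\Phi(P_i)\le\frac{\Phi(S_i)+\eps}{1-\eps}\qquad(1\le i\le k).
\end{equation}
\end{lemma}

\subsection{Model for Dynamic Graph Clustering}

The graph has $n$ potential vertices and initially no edges. An \emph{update} inserts or deletes an edge, so a vertex arrives with its first edge and leaves with its last. An initial graph is loaded by insertions. A \emph{query} names a vertex, and asks for its label and the current value of $k$. All queries between two consecutive updates must be answered from one partition. We assume that the graph is well clustered at every query, and that its clusters then have volume at least a given number $s_0\ge1$. Each operation may depend on all earlier answers.

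\section{Linear-Time Spectral Clustering}\label{sec:static}

In this section $G$ is well clustered, with clusters of volume at least $s_0\ge1$. For the sake of the dynamic algorithm, we search for clusters in a given region. A pair of sets $R\subseteq R'$ is \emph{admissible} if every cluster $S$ with $\vol(S\cap R)\ge\vol(S)/50$ has $\vol(S\setminus R')=O(\gamma)\vol(S)$. The pair $R=R'=V$ is admissible. Fix an admissible pair and $\delta\in(0,1/2)$, and set
\[
M=\vol(R'),\qquad \ell=\lceil C\ln(1/(\gamma\delta))\rceil,\qquad L=\ell+\lceil\ln M\rceil,
\]
where $C$ is a large constant. Random walks always run in the whole graph. The \emph{cost} of a procedure that may fail is the expectation of its running time multiplied by the indicator of success.

\subsection{Random-Walk Sketches}\label{sec:sketch}

\begin{lemma}\label{lem:filter}
For every $z\ge2$ there is an explicit polynomial $q(x)=\sum_\tau a_\tau x^\tau$ of degree $O(\lambda^{-1}\log z)$ with $A:=\sum_\tau|a_\tau|\le2z^{1/24}$, such that $Q=q(W)$ and $\bar Q=A^{-1}\sum_\tau|a_\tau|W^\tau$ satisfy
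\[
\|Q\|,\|\bar Q\|\le1,\qquad\|Q(I-\Pi)\|,\|\bar Q(I-\Pi)\|\le1/z,\qquad\|(I-Q)\Pi\|=O(\gamma).
\]
\end{lemma}

Given a vertex $u$, choose $\tau$ with probability $|a_\tau|/A$, and let $w$ be the end of a lazy walk of $\tau$ steps from $u$. We write $w\sim u$ for this distribution. A \emph{$z$-sketch} $\xi_u$ is the average of $\lceil z^{2/3}\rceil$ independent copies of $A\,\mathrm{sgn}(a_\tau)e_w$. It has mean $Qe_u$ and takes $O(z^{0.7}/\lambda)$ time to draw.

For $s\ge1$ let $F_s=\sqrt s\,F$, and say that $v$ \emph{has scale $s$} if $\|F_s(v)\|^2\in[0.3,1.2]$. We use sketches to solve two promise problems.
\begin{itemize}
\item $\mathsf{Scale}_s(v)$ is a yes-instance if $\|F_s(v)\|^2\in[0.45,1.05]$, and a no-instance if $v$ does not have scale $s$.
\item $\mathsf{Near}_{s,\sigma}(u,v)$, where $u$ has scale $s$ and $\sigma\in\{0.02,0.2\}$, is a yes-instance if $\|F_s(u)-F_s(v)\|\le\sigma$, and a no-instance if this distance is at least $2\sigma$.
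\end{itemize}

\begin{lemma}\label{lem:tests}
Both problems have tests that reject a yes-instance with probability at most $e^{-\ell}$ and accept a no-instance with probability at most $e^{-L}$. A test always takes $O(Ls^{0.7}/\lambda)$ time, and takes $O(\ell s^{0.7}/\lambda)$ expected time on a no-instance.
\end{lemma}

The last property matters because almost all our tests are on no-instances, where we cannot afford the term $\ln M$ in $L$.

\subsection{Finding Representatives}

A pair $(a,s)$ \emph{represents} the cluster $S$ if $a$ has scale $s$ and $\|F_s(a)-\sqrt s\mu_S\|\le0.05$. In this case
\begin{equation}\label{eq:rep}
0.49\le\|\sqrt s\mu_S\|\le1.15,\qquad\text{and so}\qquad s/2\le\vol(S)\le5s.
\end{equation}

\begin{algorithm}[h]
\caption{$\mathsf{Representatives}(R,R')$}\label{alg:rep}
\begin{algorithmic}[1]
\FOR{every power of two $s\in(s_0/2,\,2M]$}
\STATE Draw $\lceil\ell M/s\rceil$ random vertices of $R'$. Keep the samples that lie in $R$ and pass $\mathsf{Scale}_s$.
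\STATE For each kept sample $a$, call $(a,s)$ a \emph{candidate} if $\mathsf{Near}_{s,0.02}(a,v)$ accepts for at least $\ell/2$ of the other samples $v$ kept for this $s$.
\ENDFOR
\STATE Scan the candidates, and select $(a',s')$ unless $\mathsf{Near}_{s,0.2}(a,a')$ accepts for some $(a,s)$ selected earlier. Return the selected pairs.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:rep}
With probability at least $1-\delta/2$, the pairs returned by Algorithm~\ref{alg:rep} represent distinct clusters, every represented cluster has at least $1/50$ of its volume in $R$, and every cluster with at least $9/10$ of its volume in $R$ is represented. The cost is $O(M(1+K^2\ell^3s_0^{-1/4})/\lambda)$.
\end{lemma}

\subsection{From a Representative to its Cluster}\label{sec:expand}

A representative lets us classify a vertex in about $s^{0.7}$ time. We now bring this down to a constant. An \emph{implicit set} is a subset of $R'$ given by a randomised membership test. The test is run when a vertex is first queried, and its answer is remembered. In the analysis we may therefore draw the answers for all vertices in advance.

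The operation $\mathsf{Refine}(X,z)$ turns an implicit set $X$ into a new one. It draws $N=\lceil M/z\rceil$ random vertices $u_1,\dots,u_N$ of $R'$, and stores the sparse function
\[
y=\frac MN\sum_{i:\,u_i\in X}\xi_{u_i}.
\]
The new set is $\{v\in R':g(v)\ge1/2\}$, where $g(v)=\ip{\xi'_v}y$. Here all $\xi_{u_i}$ and $\xi'_v$ are independent $z$-sketches. A query to the new set takes $O(z^{0.7}/\lambda)$ time and does not consult $X$. The key fact is that the error does not depend on $M$ or $n$.

\begin{lemma}\label{lem:refine}
For every fixed $X\subseteq R'$, we have $\E\|g-Q^2\one_X\|^2=O\bigl(z^{-1/6}\vol(X)+Kz\bigr)$.
\end{lemma}

As $z$ ranges over the powers of two, both terms form geometric series. This is what allows Algorithm~\ref{alg:expand} to use an unbounded number of rounds.

\begin{algorithm}[h]
\caption{$\mathsf{Expand}(a,s,R')$}\label{alg:expand}
\begin{algorithmic}[1]
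\STATE Let $X_0$ be the implicit set $\{v\in R':\mathsf{Near}_{s,0.2}(a,v)\text{ accepts}\}$.
\STATE Let $z_1>\dots>z_J$ be the powers of two in $[(C/\gamma)^6,\ \gamma s/(CK)]$.
\STATE If $J=0$, list $X_0$ by querying every vertex of $R'$, and return it.
\FOR{at most $\ell$ attempts}
\STATE For $j=1,\dots,J$, let $X_j=\mathsf{Refine}(X_{j-1},z_j)$.
\STATE List $X_J$ by querying every vertex of $R'$.
\STATE Draw $\lceil\ell M/(\gamma s)\rceil$ random vertices of $R'$. If at most $CK\ell$ lie in $X_J\triangle X_0$, return $X_J$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:expand}
Let $(a,s)$, with $s\in(s_0/2,2M]$, represent a cluster $S$ with $\vol(S\setminus R')=O(\gamma)\vol(S)$. With probability at least $1-\delta/(2K)$, Algorithm~\ref{alg:expand} returns a set $X$ with
\begin{equation}\label{eq:fresh}
s/2\le\vol(S)\le5s\qquad\text{and}\qquad\vol(X\triangle S)=O(K\gamma)\,s.
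\end{equation}
The cost is $M\,\poly(1/\gamma)(1+\ell^2s_0^{-1/4})/\lambda$.
\end{lemma}

Since $c$ is small, \eqref{eq:fresh} implies that $(X,s)$ is a copy of $S$. Let $\mathsf{Recover}(R,R',\delta)$ run Algorithm~\ref{alg:rep}, and then Algorithm~\ref{alg:expand} on each returned pair. Lemmas~\ref{lem:rep} and~\ref{lem:expand}, together with admissibility, give the following.

\begin{lemma}\label{lem:recover}
With probability at least $1-\delta$, $\mathsf{Recover}$ returns pairs $(X,s)$ that satisfy \eqref{eq:fresh} for distinct clusters, including every cluster with at least $9/10$ of its volume in $R$. The cost is
\[
M\,\poly(K/\eps)\bigl(1+s_0^{-1/4}\log^3(1/\delta)\bigr)/\lambda.
\]
\end{lemma}

\begin{theorem}\label{thm:static}
Let $G$ be well clustered, with minimum degree $d_{\min}$. There is an algorithm that runs in time $(m/d_{\min})\,\poly(K/\eps)/\lambda$ and, with probability at least $0.9$, returns $k$ and a partition satisfying \eqref{eq:goal}. If $\eps\le1/100$ and $\zeta\in(0,1/2)$, then a further $O(km\lambda^{-1}\log(1/\zeta)+k^2n)$ time turns such a partition into an orthonormal basis of a subspace whose projection $\widetilde\Pi$ satisfies $\|\widetilde\Pi-\Pi\|\le\zeta$.
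\end{theorem}

\section{Dynamic Spectral Clustering Algorithm}\label{sec:dynamic}

Section~\ref{sec:grow} constructs the regions on which we call $\mathsf{Recover}$. Section~\ref{sec:stored} shows where new clusters can lie, and Section~\ref{sec:main} gives the main algorithm.

\subsection{Construction of the Search Region}\label{sec:grow}

Let $f:V\to[0,1]$ be given by a list of its non-zero values, and let $\eta\in(0,1]$. The procedure $\mathsf{Grow}(f,\eta)$ sets $h=\lceil\lambda^{-1}\ln(1/\gamma)\rceil$ and $f_0=f$. It obtains $f_{t+1}$ from $f_t$ by replacing all values below $\eta/(4h)$ with zero and then applying $W$. It returns $\{v:f_h(v)\ge\eta/4\}$.

\begin{lemma}\label{lem:grow}
In a well-clustered graph, $\mathsf{Grow}(f,\eta)$ takes $O(|\mathrm{supp}\,f|+h^2\ip f\one/\eta)$ time and returns a set $R$ with $\vol(R)\le4\ip f\one/\eta$. Every cluster $S$ with $\ip f{\one_S}\ge\eta\,\vol(S)$ has $\vol(S\setminus R)=O(\gamma/\eta)\vol(S)$.
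\end{lemma}

In particular, for any set $R$, the sets $R$ and $R\cup\mathsf{Grow}(\one_R,1/50)$ form an admissible pair.

\subsection{Properties of the Stored Sets}\label{sec:stored}

The algorithm stores pairs $(X,s)$ returned by $\mathsf{Recover}$. The \emph{age} of a pair is the number of updates since it was computed, and the pair has \emph{expired} if its age exceeds $\gamma\lambda s$. Until then it remains valid, even if the number of clusters changes.

\begin{lemma}\label{lem:stable}
Let $(X,s)$ satisfy \eqref{eq:fresh} for a cluster of a well-clustered graph $G$. If $G'$ is well clustered and is obtained from $G$ by at most $\gamma\lambda s$ updates, then $(X,s)$ is a copy of a cluster of $G'$.
\end{lemma}

At a query, let $b(v)$ be the number of updates incident to $v$ since the previous query, or since the start if there was none. On the non-isolated vertices of the current graph, define
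\begin{equation}\label{eq:hint}
f(v)=\begin{cases}1&\text{if $v$ lies in an expired stored set,}\\ \min\{1,\,b(v)/\deg(v)\}&\text{otherwise.}\end{cases}
\end{equation}

\begin{lemma}\label{lem:cover}
Suppose that after the previous query, if there was one, the stored pairs consisted of one copy of each cluster. Suppose also that every unexpired pair is a copy of a current cluster. Then every current cluster $S$ with no unexpired copy satisfies $\ip f{\one_S}\ge(\lambda/100)\vol(S)$.
\end{lemma}

\subsection{Main Algorithm}\label{sec:main}

\emph{Update stage.} We modify the adjacency arrays, using a hash table to locate the edge. We then increase a global counter of updates, and $b(v)$ at the two endpoints.

\emph{Query stage.} If there has been an update since the previous query, we run Algorithm~\ref{alg:query}. We then report the number of stored pairs and the label given by Lemma~\ref{lem:label}. Every vertex keeps a list of the stored sets that contain it, so a label is found in $O(K)$ time.

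\begin{algorithm}[h]
\caption{$\mathsf{Refresh}$}\label{alg:query}
\begin{algorithmic}[1]
\STATE Form $f$ as in \eqref{eq:hint}. Delete the expired pairs, and reset the non-zero values $b(v)$.
\STATE $R\leftarrow\mathsf{Grow}(f,\lambda/100)$, and $R'\leftarrow R\cup\mathsf{Grow}(\one_R,1/50)$.
\FOR{each pair $(X,s)$ returned by $\mathsf{Recover}(R,R',\delta)$}
\STATE Store $(X,s)$, unless $\vol(X\cap X')\ge\max\{s,s'\}/4$ for some stored pair $(X',s')$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:dynamic}
Let $\eps\le\lambda$. Consider an adaptively chosen sequence of at most $N_u$ updates and $N_q$ queries, where $N_u+N_q\le\poly(n)$. Assume that at every query the graph is well clustered, with clusters of volume at least $s_0$. With probability $1-1/\poly(n)$, every query is answered with the current number of clusters and from a partition satisfying \eqref{eq:goal}. The expected total running time is
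\[
N_u\cdot\poly(K/\eps)\cdot\bigl(1+s_0^{-1/4}\log^3n\bigr)+O(KN_q).
\]
For fixed $K,\lambda,\eps$ and $s_0\ge\log^{12}n$, this is $O(N_u+N_q)$.
\end{theorem}

\begin{proof}
Let $\delta$ be a sufficiently small inverse polynomial in $n$. Every call of $\mathsf{Recover}$ receives an admissible pair and uses fresh randomness. It therefore fails with probability at most $\delta$, conditionally on the past. Suppose that no call fails. We show by induction that after each query the stored pairs consist of one copy of each cluster. Correctness then follows from Lemma~\ref{lem:label}.

Let $(X,s)$ and $(X',s')$ be copies, and $\bar s=\max\{s,s'\}$. If they are copies of the same cluster, then $\vol(X\cap X')\ge\bar s/3-\bar s/50>\bar s/4$. Otherwise $\vol(X\cap X')\le\bar s/50$. So Line~4 discards exactly the duplicates.

Every unexpired pair is a copy of a current cluster, by Lemma~\ref{lem:stable} applied to the graph in which the pair was computed. Two unexpired sets had an intersection of volume at most $\bar s/50$ at the previous query, and this volume has since grown by at most $2\gamma\lambda\bar s$. Hence they are copies of different clusters. By Lemmas~\ref{lem:cover} and~\ref{lem:grow}, every remaining cluster has at most an $O(\gamma/\lambda)=O(c)\le1/10$ fraction of its volume outside $R$. It is therefore found by $\mathsf{Recover}$, which completes the induction.

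For the running time, a set $X$ has volume at most $6s$ when it is computed. If it is deleted at age $a>\gamma\lambda s$, then its size and its current volume are at most $6s+2a\le8a/(\gamma\lambda)$. At most $K$ pairs are stored during any update, so the ages of all deleted pairs sum to at most $KN_u$. Each update adds $2$ to $\sum_vb(v)$. Consequently, the sum of $|\mathrm{supp}\,f|+\ip f\one$ over all calls of $\mathsf{Refresh}$ is $O(KN_u/(\gamma\lambda))$.

Since $1/\lambda\le1/\eps$, Lemma~\ref{lem:grow} bounds both the total time of $\mathsf{Grow}$ and the sum of the volumes $\vol(R')$ by $N_u\,\poly(K/\eps)$. Line~4 takes $O(K|X|)$ time by scanning $X\subseteq R'$. Lemma~\ref{lem:recover} now gives the stated bound for all the work done before the first failure. Finally, let the algorithm halt if it ever stores more than $K$ pairs. Then every query takes $\poly(n,K/\eps)$ time in any event, so failures contribute at most $\poly(K/\eps)$ to the expectation when $\delta$ is small enough.
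\end{proof}

\appendix

\section{Omitted Details from Section~\ref{sec:prelim}}

\begin{proof}[Proof of Lemma~\ref{lem:structure}]
Let $\mathcal E(g)=\sum_{\{u,v\}\in E}(g(u)-g(v))^2=2\ip g{(I-W)g}$. Then $\mathcal E(g)\ge\lambda\|(I-\Pi)g\|^2$. If $g$ takes the value $a_i$ on $S_i$, then $\mathcal E(g)\le2\sum_ia_i^2\partial(S_i)\le2\gamma\lambda\|g\|^2$. This gives $\lambda_k\le2\gamma\lambda$ by the Courant--Fischer theorem, and also $\|(I-\Pi)\Pi_0\|^2\le2\gamma$. Orthogonal projections of equal rank satisfy $\|\Pi-\Pi_0\|=\|(I-\Pi)\Pi_0\|$, which proves (a).

The functions $\sqrt{\deg(v)}\,e_v$ form an orthonormal basis. Hence the two sums in (b) are the squared Frobenius norms $\|\Pi\|_F^2=k$ and
\[
\|\Pi-\Pi_0\|_F^2=2\|(I-\Pi)\Pi_0\|_F^2\le2\sum_i\Phi(S_i)/\lambda\le2k\gamma.
\]

For (c), let $p_i=\vol(Y\cap S_i)/\vol(S_i)$, and let $U$ be the union of the clusters with $p_i>1/2$. Then
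\[
\vol(Y\triangle U)\le2\sum_ip_i(1-p_i)\vol(S_i)=2\|(I-\Pi_0)\one_Y\|^2\le4\|(I-\Pi)\one_Y\|^2+8\gamma\,\vol(Y),
\]
and $\|(I-\Pi)\one_Y\|^2\le\partial(Y)/\lambda$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:label}]
Suppose that $v\in S_j$ receives the label $i\ne j$. If $i<j$ then $v\in X_i\setminus S_i$, and if $j<i$ then $v\in S_j\setminus X_j$. Hence $P_i\triangle S_i\subseteq\bigcup_{l\le i}(X_l\triangle S_l)$, which has volume at most $\eps s_i/100\le\eps\,\vol(S_i)$. The bound on the conductance follows from $\partial(P_i)\le\partial(S_i)+\vol(P_i\triangle S_i)$.
\end{proof}

\section{Omitted Details from Section~\ref{sec:static}}

\subsection{Sketches and Tests}

\begin{proof}[Proof of Lemma~\ref{lem:filter}]
Let $t=\lceil\log_2z\rceil$, $h=\lceil4/\lambda\rceil$ and $q(x)=p(x^h)$, where
\[
p(y)=\sum_{j\le t/500}\binom tj(1-y)^jy^{t-j}.
\]
For $y\in[0,1]$, this is the probability that a $\mathrm{Bin}(t,1-y)$ variable is at most $t/500$. So $\|Q\|\le1$, and $\|\bar Q\|\le1$ is clear. Writing $H$ for the binary entropy,
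\[
1=q(1)\le A\le2^{t/500}\,2^{H(1/500)t}\le2^{t/24}\le2z^{1/24}.
\]
An eigenvalue $x$ of $W$ outside the top $k$ has $x^h\le e^{-2}$. Every monomial of $p$ has degree at least $0.998t$, so $\sum_\tau|a_\tau|x^\tau\le2^{t/24}e^{-1.996t}\le1/z$. One of the top $k$ eigenvalues has $1-x^h\le h\gamma\lambda\le5\gamma$, so Markov's inequality gives $1-q(x)\le2500\gamma$.
\end{proof}

We record three facts about $z$-sketches. Let $\beta=A^2/\lceil z^{2/3}\rceil\le4z^{-7/12}$. A sketch is an average of independent terms, so every linear map $T$ into a Euclidean space satisfies
\begin{equation}\label{eq:var}
\E\|T(\xi_u-Qe_u)\|^2\le\beta\,\E_{w\sim u}\|Te_w\|^2.
\end{equation}
The degrees are stationary for the walk, so every function $\varphi$ satisfies
\begin{equation}\label{eq:stat}
\sum_u\deg(u)\,\E_{w\sim u}\varphi(w)=\sum_w\deg(w)\varphi(w).
\end{equation}
Finally, Lemma~\ref{lem:filter} and $\|e_u\|\le1$ give
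\begin{equation}\label{eq:row}
\|Qe_u\|^2,\ \|\bar Qe_u\|^2\le\|F(u)\|^2+z^{-2}.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:tests}]
Let $\xi_u=Qe_u+\Delta$ and $\xi'_v=Qe_v+\Delta'$ be independent $z$-sketches, where $u=v$ is allowed, and let $\omega(u)=\|F(u)\|^2+1/z$. The mean of $\ip{\xi_u}{\xi'_v}$ is $\ip{Qe_u}{Qe_v}$, which differs from $\ip{F(u)}{F(v)}$ by at most $O(\gamma)\|F(u)\|\|F(v)\|+z^{-2}$. The variance is
\[
\E\ip\Delta{Qe_v}^2+\E\ip{Qe_u}{\Delta'}^2+\E\ip\Delta{\Delta'}^2.
\]
Let $p_u=\bar Qe_u$. The walk from $u$ ends at $w$ with probability $\deg(w)p_u(w)$, and $0\le p_u(w)\le\|p_u\|\le\sqrt{\omega(u)}$. Applying \eqref{eq:var} once in the first line and twice in the second,
\begin{align*}
\E\ip\Delta{Qe_v}^2&\le\beta\sum_w\deg(w)\,p_u(w)\,(Qe_v)(w)^2\le\beta\sqrt{\omega(u)}\,\omega(v),\\
\E\ip\Delta{\Delta'}^2&\le\beta^2\,\E_{w\sim u,\,w'\sim v}\ip{e_w}{e_{w'}}^2=\beta^2\sum_wp_u(w)p_v(w)\le\beta^2\sqrt{\omega(u)\omega(v)}.
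\end{align*}
Since $\omega\ge1/z$, the variance is at most $(2\beta\sqrt z+\beta^2z)\,\omega(u)\omega(v)=O(z^{-1/12})\,\omega(u)\omega(v)$.

Take $z=C's$ for a large constant $C'$. By Chebyshev's inequality, with probability at least $0.99$ the number $s\ip{\xi_u}{\xi'_v}$ is within $\theta(1+\|F_s(u)\|^2+\|F_s(v)\|^2)$ of $\ip{F_s(u)}{F_s(v)}$, where $\theta=O(\gamma+C'^{-1/24})$. One such estimate decides $\mathsf{Scale}_s$. If $u$ has scale $s$, three estimates give $d^2=\|F_s(u)-F_s(v)\|^2$ up to $O(\theta)(1+d^2)$, which decides $\mathsf{Near}_{s,\sigma}$. So each problem has a basic test that takes $O(s^{0.7}/\lambda)$ time and is correct with probability at least $0.9$.

Repeat the basic test up to $10L$ times. Reject as soon as the rejections outnumber the acceptances by $\ell$, and accept if this never happens. By the gambler's ruin bound, a yes-instance is rejected with probability at most $9^{-\ell}$. On a no-instance the difference has drift at least $0.8$. The expected number of repetitions is then at most $\ell/0.8$ by Wald's identity, and the probability of acceptance is at most $e^{-L}$ by Hoeffding's inequality.
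\end{proof}

\subsection{Proof of Lemma~\ref{lem:rep}}

Call $v$ \emph{$s$-typical} if $\|F_s(v)-\sqrt s\mu(v)\|\le0.01$. By Lemma~\ref{lem:structure}(b),
\begin{equation}\label{eq:typical}
\vol\{v\in V: v\text{ is not $s$-typical}\}=O(K\gamma)\,s.
\end{equation}
If $(a,s)$ represents $S$, then by \eqref{eq:rep} and orthogonality, $\sqrt s\mu_S$ is at distance at least $0.49$ from $\sqrt s\mu_{S'}$ for every other cluster $S'$. So every $s$-typical vertex $v$ satisfies
\begin{equation}\label{eq:sep}
\|F_s(a)-F_s(v)\|\le0.06\ \text{ if }v\in S,\qquad\|F_s(a)-F_s(v)\|\ge0.43\ \text{ if }v\notin S.
\end{equation}

\emph{The success event.} For each $s$, the algorithm draws between $\ell M/s$ and $2\ell M/s$ samples. Call a sample \emph{relevant} if it has the scale $s$ for which it was drawn. For a fixed vertex $v$, the sum of $1/s$ over the powers of two $s$ such that $v$ has scale $s$ is at most $2\|F(v)\|^2/0.3$. By Lemma~\ref{lem:structure}(b), the expected number of relevant samples over all $s$ is at most $14K\ell$. Let $B(a,s)=\{v\in R:\|F_s(a)-F_s(v)\|<0.04\}$, and consider the following events.
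\begin{enumerate}
\item There are at most $30K\ell$ relevant samples.
\item If $a$ is a relevant sample drawn for $s$ and $\vol(B(a,s))<s/8$, then fewer than $\ell/2$ other samples drawn for $s$ lie in $B(a,s)$.
\item If a cluster $S$ has at least $9/10$ of its volume in $R$, and $s$ is the power of two with $s\le\vol(S)<2s$, then at least $\ell/2+1$ samples drawn for $s$ are $s$-typical vertices of $S\cap R$.
\item No test errs on a yes-instance or a no-instance.
\end{enumerate}
By the Chernoff bound, the first event fails with probability $e^{-\Omega(\ell)}$. In the second event, the count has mean at most $\ell/4$ given $a$. Summing over the samples, it fails with probability at most $14K\ell e^{-\Omega(\ell)}$. In the third event, $s\in(s_0/2,2M]$, and the count has mean at least $0.8\ell$ by \eqref{eq:typical}. It fails with probability at most $Ke^{-\Omega(\ell)}$.

There are at most $4\ell M$ samples, so an irrelevant one is kept with probability at most $4\ell Me^{-L}\le4\ell e^{-\ell}$. If none is kept and the first event holds, only $O(K^2\ell^2)$ other tests are run, and each errs with probability at most $e^{-\ell}$. So all four events hold with probability at least $1-\delta/2$. Assume that they do.

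\emph{Candidates.} A candidate $(a,s)$ has $\vol(B(a,s))\ge s/8$. By \eqref{eq:typical}, the $s$-typical vertices of $B(a,s)$ have volume at least $s/10$. The pair $(a,s)$ represents the cluster $S$ of any one of them, and by \eqref{eq:sep} they all lie in $S$. Thus $\vol(S\cap R)\ge s/10\ge\vol(S)/50$. Conversely, the samples in the third event are yes-instances of $\mathsf{Scale}_s$, and their images under $F_s$ are within distance $0.02$ of each other. Each of them is therefore a candidate that represents its cluster.

\emph{Selection.} Let $(a,s)$ and $(a',s')$ represent $S$ and $S'$. By \eqref{eq:rep}, $\|F(a')-\mu_{S'}\|\le0.11\|\mu_{S'}\|$. If $S=S'$, then $\|F_s(a)-F_s(a')\|\le0.05+0.11\cdot1.15<0.2$. Otherwise
\[
\|\mu_S-F(a')\|\ge\sqrt{\|\mu_S\|^2+\|\mu_{S'}\|^2}-0.11\|\mu_{S'}\|\ge0.99\|\mu_S\|,
\]
and so $\|F_s(a)-F_s(a')\|\ge0.99\cdot0.49-0.05>0.4$. Hence exactly one candidate is selected for each represented cluster.

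\emph{Cost.} We may assume $M\ge s_0/4$, since otherwise the loop is empty. The irrelevant samples take expected time $\sum_sO((\ell M/s)\,\ell s^{0.7}/\lambda)=O(\ell^2Ms_0^{-0.3}/\lambda)$. The other $O(K^2\ell^2)$ tests take $O(LM^{0.7}/\lambda)$ time each, and
\begin{equation}\label{eq:L}
LM^{0.7}=O(\ell M^{3/4})=O(\ell Ms_0^{-1/4}).
\end{equation}
This proves the lemma.\qed

\subsection{Proofs of Lemmas~\ref{lem:refine} and~\ref{lem:expand}}

\begin{proof}[Proof of Lemma~\ref{lem:refine}]
We have $\E y=\sum_{u\in X}\deg(u)Qe_u=Q\one_X$. The function $y$ is a sum of $N$ independent terms, and $M/N\le z$. So for $T\in\{I,Q\}$,
\[
\E\|T(y-Q\one_X)\|^2\le z\sum_{u\in X}\deg(u)\,\E\|T\xi_u\|^2.
\]
By \eqref{eq:var} and \eqref{eq:row},
\begin{align*}
\E\|\xi_u\|^2&\le\|F(u)\|^2+z^{-2}+\beta,\\
\E\|Q\xi_u\|^2&\le\|F(u)\|^2+z^{-2}+\beta\bigl(\E_{w\sim u}\|F(w)\|^2+z^{-2}\bigr).
\end{align*}
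Summing over $u$ with \eqref{eq:stat} and Lemma~\ref{lem:structure}(b) gives
\begin{align*}
\E\|y\|^2&\le(1+1/z+\beta z)\vol(X)+kz,\\
\E\|Qy-Q^2\one_X\|^2&\le(1+\beta)\bigl(\vol(X)/z+kz\bigr).
\end{align*}
Given $y$, the value $g(v)$ has mean $(Qy)(v)$, and by \eqref{eq:var} it has variance at most $\beta\,\E_{w\sim v}y(w)^2$. By \eqref{eq:stat}, $\E\|g-Qy\|^2\le\beta\,\E\|y\|^2$. Altogether,
\[
\E\|g-Q^2\one_X\|^2=O\bigl((\beta+\beta^2z+1/z)\vol(X)+kz\bigr),
\]
and $\beta+\beta^2z+1/z=O(z^{-1/6})$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:expand}]
\emph{The set $X_0$.} By \eqref{eq:sep}, the $s$-typical vertices in $S$ are yes-instances of the test that defines $X_0$, and those outside $S$ are no-instances. The typical vertices of $R'$ on which the test errs have expected volume at most $5se^{-\ell}+Me^{-L}\le6se^{-\ell}$. With probability at least $1-6e^{-\ell}/\gamma$ this volume is at most $\gamma s$, and then \eqref{eq:typical} gives
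\begin{equation}\label{eq:X0}
\vol(X_0\triangle S)=O(K\gamma)\,s.
\end{equation}
Fix the randomness of $X_0$, and assume \eqref{eq:X0}. If $J=0$, the output is correct. Otherwise the attempts are independent, and we analyse one of them.

\emph{One round.} The \emph{density} of a set $X$ in a cluster $S'$ is $\vol(X\cap S')/\vol(S')$, which is the value of $\Pi_0\one_X$ on $S'$. Let $g_j$ and $Q_j$ be the function and the operator used in round $j$. Call the round \emph{accurate} if $\|g_j-Q_j^2\one_{X_{j-1}}\|^2\le\gamma s$. Since $z_j\ge1/\gamma$, Lemmas~\ref{lem:structure}(a) and~\ref{lem:filter} give $\|Q_j^2-\Pi_0\|=O(\sqrt\gamma)$. So there is a constant $C_1$ such that an accurate round with $\vol(X_{j-1})\le6s$ satisfies
\begin{equation}\label{eq:round}
\|g_j-\Pi_0\one_{X_{j-1}}\|^2\le C_1\gamma s.
\end{equation}

\emph{The invariant.} Call a cluster $S'\ne S$ \emph{exempt} if $\vol(S')<64C_1\gamma s$, or if $X_0$ has density above $1/4$ in $S'$. Let $Z$ be the union of the exempt clusters. It does not depend on the round, and $\vol(Z)=O(K\gamma)s$ by \eqref{eq:X0}. Call a set \emph{good} if its volume is at most $6s$, its density in $S$ is at least $3/4$, and its density in every other non-exempt cluster is at most $1/4$. The set $X_0$ is good.

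Suppose that $X_{j-1}$ is good and round $j$ is accurate. At every vertex of $(X_j\triangle S)\setminus Z$ that lies in $R'$, the functions $g_j$ and $\Pi_0\one_{X_{j-1}}$ differ by at least $1/4$. By \eqref{eq:round}, these vertices have volume at most $16C_1\gamma s$. So $X_j$ has density at most $1/4$ in every non-exempt cluster other than $S$, and
\begin{equation}\label{eq:Xj}
\vol(X_j\triangle S)\le16C_1\gamma s+\vol(Z)+\vol(S\setminus R')=O(K\gamma)\,s.
\end{equation}
In particular $X_j$ is good, and the bound \eqref{eq:Xj} is the same for every $j$.

By Lemma~\ref{lem:refine} and Markov's inequality, the probability that there is a first inaccurate round is at most
\[
\sum_{j=1}^JO\Bigl(\frac{z_j^{-1/6}}{\gamma}+\frac{Kz_j}{\gamma s}\Bigr)=O\Bigl(\frac{z_J^{-1/6}}{\gamma}+\frac{Kz_1}{\gamma s}\Bigr)=O(C^{-1/6})\le\frac14.
\]

\emph{The final check.} The count in Line~7 has mean between $1$ and $2$ times $\ell\,\vol(X_J\triangle X_0)/(\gamma s)$. If all rounds are accurate, this mean is $O(K\ell)$ by \eqref{eq:X0} and \eqref{eq:Xj}, with a constant independent of $C$. By Markov's inequality the check then passes with probability at least $3/4$. So each attempt returns a set with probability at least $1/2$. On the other hand, if $\vol(X_J\triangle X_0)\ge2CK\gamma s$, then by the Chernoff bound the check passes with probability $e^{-\Omega(\ell)}$. Hence \eqref{eq:fresh} holds except with probability
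\[
6e^{-\ell}/\gamma+2^{-\ell}+\ell e^{-\Omega(\ell)}\le\delta/(2K).
\]

\emph{Cost.} Given any $X_0$ that satisfies \eqref{eq:X0}, there are at most two attempts in expectation. Recall that $z_{j-1}=2z_j$ and $z_1\le M$. Apart from its queries to $X_0$, an attempt therefore takes time
\[
\sum_{j=1}^JO\Bigl(\frac M{z_j}\cdot\frac{z_j^{0.7}}\lambda\Bigr)+O\Bigl(|R'|\cdot\frac{z_J^{0.7}}\lambda\Bigr)=M\,\poly(1/\gamma)/\lambda.
\]
It also makes $O(K\ell M/(\gamma s))$ queries to $X_0$, all at random vertices of $R'$. The vertices that are not no-instances have volume $O(s)$, by \eqref{eq:typical} and \eqref{eq:sep}. Averaged over the randomness of $X_0$, such a query therefore takes $O((\ell+Ls/M)s^{0.7}/\lambda)$ time. By \eqref{eq:L}, these queries cost
\[
\poly(1/\gamma)\bigl(\ell^2Ms^{-0.3}+\ell Ls^{0.7}\bigr)/\lambda\le M\,\poly(1/\gamma)\,\ell^2s_0^{-1/4}/\lambda.
\]
If $J=0$, then $s\le\poly(1/\gamma)$. Listing $X_0$ takes $O((\ell M+Ls)s^{0.7}/\lambda)$ expected time, which obeys the same bound.
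\end{proof}

\subsection{Proof of Theorem~\ref{thm:static}}

Give every edge the weight $1/d_{\min}$. This changes neither the walk, the eigenvalues nor the conductances. The proofs above use only that all degrees are at least $1$, which remains true. Apply Lemma~\ref{lem:recover} with $R=R'=V$, $M=2m/d_{\min}\ge n$, $s_0=1$ and $\delta=1/20$, and stop the procedure after $20$ times its cost bound. By Markov's inequality it succeeds within this time with probability at least $0.9$. Lemma~\ref{lem:label} then gives the partition in $O(Kn)$ time.

For the second statement, let $g=\sum_ia_i\one_{P_i}$ and $g_0=\sum_ia_i\one_{S_i}$. Then
\[
\|g-g_0\|^2=\sum_{i\ne j}(a_i-a_j)^2\vol(P_i\cap S_j)\le2\sum_ia_i^2\vol(P_i\triangle S_i)\le2\eps\|g_0\|^2.
\]
With Lemma~\ref{lem:structure}(a) and $\eps\le1/100$, this gives $\|(I-\Pi)g\|\le\|\Pi g\|$. For $t=\lceil3\lambda^{-1}\ln(1/\zeta)\rceil$ we obtain
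\[
\|(I-\Pi)W^tg\|\le\Bigl(\frac{1-\lambda/2}{1-\gamma\lambda}\Bigr)^t\|\Pi W^tg\|\le\zeta\,\|\Pi W^tg\|.
\]
Moreover $\Pi W^tg\ne0$ whenever $g\ne0$. So the functions $W^t\one_{P_i}$ span a $k$-dimensional space whose projection is within $\zeta$ of $\Pi$. Computing and orthonormalising them takes $O(kmt+k^2n)$ time.\qed

\section{Omitted Details from Section~\ref{sec:dynamic}}

\begin{proof}[Proof of Lemma~\ref{lem:grow}]
The operator $W$ preserves non-negativity and the mass $\ip\cdot\one$, so $\ip{f_t}\one\le\ip f\one$ for all $t$. This bounds $\vol(R)$. It also shows that each step applies $W$ to a function whose support has volume at most $4h\ip f\one/\eta$, which bounds the time. Since $W$ is an averaging operator, the $h$ truncations give $f_h\ge W^hf-\eta/4$ pointwise.

Let $g\le f$ be the multiple of $f\one_S$ that has mass $\eta\,\vol(S)$. Then $\Pi_0g=\eta\one_S$ and $\|g\|^2\le\eta\,\vol(S)$. By Lemma~\ref{lem:structure}(a),
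\[
\|W^h-\Pi_0\|\le(1-\lambda/2)^h+h\gamma\lambda+\sqrt{2\gamma}=O(\sqrt\gamma).
\]
Every $v\in S\setminus R$ has $(W^hg)(v)\le(W^hf)(v)<\eta/2$. Therefore
\[
\vol(S\setminus R)\le4\|(W^h-\Pi_0)g\|^2/\eta^2=O(\gamma/\eta)\vol(S).\qedhere
\]
\end{proof}

In the last two proofs, $\deg'$, $\vol'$ and $\partial'$ refer to the later graph $G'$, and $\deg$, $\vol$ and $\partial$ to the earlier graph $G$.

\begin{proof}[Proof of Lemma~\ref{lem:stable}]
Let $S$ be the cluster in \eqref{eq:fresh}, and $\nu=\vol(S)$. There are at most $2\gamma\lambda\nu$ updates. So every set $Y$ has $|\partial(Y)-\partial'(Y)|\le2\gamma\lambda\nu$ and $|\vol(Y)-\vol'(Y)|\le4\gamma\nu$. In particular $\partial'(S)\le3\gamma\lambda\nu$, and Lemma~\ref{lem:structure}(c) gives a union $U$ of clusters of $G'$ with $\vol'(S\triangle U)=O(\gamma\nu)$.

We claim that one cluster makes up almost all of $U$. Let $U_1\subseteq U$ be any union of clusters of $G'$. Then $\partial'(U_1)\le\gamma\lambda\,\vol'(U)$, so $\partial(U_1)=O(\gamma\lambda\nu)$. By Lemma~\ref{lem:structure}(c) applied in $G$, one of $\vol(U_1\cap S)$ and $\vol(S\setminus U_1)$ is $O(\gamma\nu)$. As $\vol(U_1\setminus S)=O(\gamma\nu)$, it follows that
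\[
\vol'(U_1)\le O(\gamma\nu)\qquad\text{or}\qquad\vol'(U_1)\ge\nu-O(\gamma\nu).
\]
Build $U$ from the empty set by adding one cluster at a time. Some step passes from the first case to the second, so some cluster $S'\subseteq U$ has $\vol'(S')\ge\nu-O(\gamma\nu)$. This proves the claim, and gives $\vol'(S\triangle S')=O(\gamma\nu)$. With \eqref{eq:fresh} we get $s/3\le\vol'(S')\le6s$ and $\vol'(X\triangle S')=O(K\gamma)s\le\eps s/(100K)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cover}]
At the first query $f$ is identically $1$. Otherwise, let $G$ be the graph at the previous query, $G'$ the current graph, and $\nu=\vol'(S)$. We are done if $\sum_{v\in S}\min\{\deg'(v),b(v)\}\ge\lambda\nu/100$. So assume that the set $Y=\{v\in S:b(v)<\deg'(v)\}$ satisfies
\[
\vol'(S\setminus Y)+\sum_{v\in Y}b(v)<\lambda\nu/100.
\]
Then $\vol(Y)\in[0.99\nu,1.01\nu]$ and $\partial(Y)\le\gamma\lambda\nu+\lambda\nu/100$. Moreover, the volumes of any subset of $Y$ in the two graphs differ by at most $0.01\nu$. By Lemma~\ref{lem:structure}(c), there is a union $U$ of clusters of $G$ with $\vol(Y\triangle U)\le0.05\nu$.

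Consider the stored copies $(X,s)$ of the clusters in $U$. Their values $s$ sum to at most $3\vol(U)\le4\nu$, so the errors $\eps s/(100K)$ allowed to them sum to at most $0.04\nu$. These sets therefore cover a subset of $Y$ whose volume is at least $(0.99-0.05-0.04)\nu=0.9\nu$ in $G$, and at least $0.89\nu$ in $G'$. The unexpired ones are copies of clusters of $G'$ other than $S$, so together they meet $S$ in volume at most $0.04\nu$ in $G'$. Hence the expired sets cover at least $0.85\nu$ of the volume of $S$, and $f=1$ on them.
\end{proof}

\end{document}
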